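# A Short Proof of the Uniqueness of the Optimal Soft Threshold in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang proved that, for a fixed signal in additive Gaussian noise, the mean square error (MSE) of soft-thresholding is minimized by at most one threshold, and that this threshold is zero exactly when there is no noise. (The case of zero signal and zero noise must be excluded.) This paper gives a short, self-contained proof. The derivative of the MSE, divided by the noise density at the threshold, is shown to be an integral whose integrand increases with the threshold, and the theorem follows at once. No second derivative, zero-crossing argument, or quotient of integrals is needed. The argument also applies to noise with an even, everywhere positive, log-concave density. Within this class, uniqueness holds for all signals if and only if the tail of the density is not exactly exponential. In particular, it holds for logistic noise and can fail for Laplacian noise.**

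***Index Terms*—Log-concave density, mean square error (MSE), monotone likelihood ratio, optimal threshold, soft-thresholding, thresholding neural network (TNN).**

## I. Introduction

Soft-thresholding is a standard way to remove noise from a signal whose energy lies in a few transform coefficients [1], [2]. Its performance depends on a single parameter, the threshold. The thresholding neural network (TNN) of Zhang [3] learns this parameter by gradient descent on the mean square error (MSE). The MSE is not convex in the threshold, so this procedure needs a justification. Theorem 1 of [3] supplies one: in Gaussian noise there is at most one optimal threshold. Mousavi, Maleki, and Baraniuk [4], [5] later gave another proof of this property and used it to tune the LASSO and approximate message passing.

Both proofs calculate the derivative of the MSE and then need a second stage of analysis to control its sign. Two questions arise: 1) Can the sign be read directly from the first derivative? 2) Which property of the noise is responsible for uniqueness? The validity of the theorem for other common noise distributions is posed as an open question in [3, Sec. IV-A, Remark 3].

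In this paper, the second stage is reduced to one elementary fact: for every $u\neq0$, the function $-ue^{-tu}$ is strictly increasing in $t$. The resulting proof has three displayed formulas and relies on no earlier result about thresholding. It also leads to an answer to the open question for even, everywhere positive, log-concave noise densities.

Section II sets up the problem and reviews the existing proofs. Section III states the results and compares the arguments. Examples are given in Section IV and conclusions in Section V. Appendix A contains the whole proof of Zhang's theorem, and Appendix B treats log-concave noise.

## II. Soft-Thresholding and Its Risk

### A. Noise Reduction Problem

A fixed signal $\boldsymbol{x}=[x_0,\ldots,x_{N-1}]^{\mathrm T}$ is observed as

$$y_i=x_i+n_i,\qquad i=0,\ldots,N-1. \tag{1}$$

The density of each noise sample $n_i$ is denoted by $p$. For a threshold $t\ge0$, the sample $x_i$ is estimated by $\eta_s(y_i,t)=\operatorname{sgn}(y_i)(|y_i|-t)_+$. The error is

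$$\varepsilon_i=\eta_s(y_i,t)-x_i=\begin{cases}n_i-t,&y_i>t\\ -x_i,&|y_i|\le t\\ n_i+t,&y_i<-t\end{cases} \tag{2}$$

and the MSE risk is

$$J(t)=\frac12\sum_i E\{\varepsilon_i^2\}. \tag{3}$$

An *optimal threshold* is a global minimizer of $J$ on $[0,\infty)$. Derivatives at $t=0$ are taken from the right.

### B. Existing Proofs and Related Methods

The proof in [3, Appendix A] writes the risk of each sample as three integrals with moving limits and obtains $J'$ by the Leibniz rule. It then calculates $J''$ and rearranges it as a positive term minus $tJ'(t)/\sigma^2$, where $\sigma^2$ is the noise variance. Hence $J''>0$ at every zero of $J'$, and a zero-crossing argument shows that there is at most one such zero.

The proof in [4, Lemma 3.5] and [5, Lemma 4.5] starts from the same formula for $J'$. It then shows that $J'(t)/|J_0'(t)|$ is strictly increasing, where $J_0$ is the risk of the zero signal. This is a quotient of two integrals that both depend on $t$.

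The present proof owes the following to earlier work. The formula for $J'$, rederived below, appears in [3]–[5]. The idea of dividing $J'$ by a positive function to make it monotone is from [4]. Our divisor is $p(t)$, and $1/p(t)$ is an integrating factor for the second-derivative identity in [3]. Taking this factor out of a Gaussian tail integral is a familiar device, used for example in [6] to bound the risk of the zero signal. The underlying principle is the classical one of monotone likelihood ratios [7], which is closely related to the preservation of unimodality under convolution with a log-concave density [8]. Minimax thresholds for non-Gaussian noise are studied in [9].

## III. On the Optimal Solution of Soft-Thresholding

### A. Gaussian Noise

*Theorem 1 (Zhang [3]):* Let the $n_i$ be i.i.d. $N(0,\sigma^2)$ with $\sigma\ge0$, and assume that $\sigma$ and $\boldsymbol{x}$ are not both zero. Then there is at most one optimal threshold $t^*$, and $t^*=0$ if and only if $\sigma=0$. Moreover, when $\sigma>0$, every stationary point and every local minimizer of $J$ is the optimal threshold.

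The proof is given in Appendix A. It consists of observing that

$$H(t)\triangleq\frac{J'(t)}{p(t)} \tag{4}$$

is strictly increasing and negative at zero.

*Remarks:*

1) If $\sigma=0$ and $\boldsymbol{x}=\boldsymbol{0}$, then $J\equiv0$ and every threshold is optimal. This case is not mentioned in [3], but its exclusion is necessary.

2) For $\sigma>0$, the risk is convex after a change of variable. The false-alarm probability $\alpha=P(|n_i|>t)$ satisfies $d\alpha/dt=-2p(t)$, so $dJ/d\alpha=-H(t)/2$. This is strictly increasing in $\alpha$. Thus *the MSE is a strictly convex function of the false-alarm probability*.

3) For $\sigma>0$, formula (7) in Appendix A also decides existence. If $\boldsymbol{x}=\boldsymbol{0}$, all its lower limits $a$ are zero, so $H<0$ and no threshold is optimal. Otherwise some $a$ is negative, and the integral over $(a,0)$ tends to $+\infty$ with $t$ while the rest of (7) increases. Then $J'(0)<0<J'(T)$ for some $T$. The minimum of $J$ on $[0,T]$ is therefore attained at a stationary point, which is $t^*$.

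4) For $\sigma>0$, the proof also covers a random signal that is independent of the noise, as in [3, Sec. V-C], [4], and [5]. It suffices to average (6) and (7) over the signal. No moment condition on the signal is needed, since $|\varepsilon_i|\le|n_i|+t$.

### B. Comparison of the Proofs

The earlier proofs are shortened in two places.

First, the error is differentiated before the expectation is taken. The risk is never expanded into integrals with moving limits, and no boundary terms have to be canceled.

Second, with the divisor $p(t)$, monotonicity holds point by point under the integral sign. This removes the calculation of $J''$, its rearrangement, and the zero-crossing argument of [3]. It also removes the comparison between a numerator integral and a denominator integral in [4] and [5]. Once $J'$ is known, the only calculation left is to expand $(u+t)^2$.

### C. Log-Concave Noise

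The monotonicity of $H$ comes from the fact that $p(u+t)/p(t)$ decreases with $t$ for $u>0$ and increases with $t$ for $u<0$. In the nonstrict sense, every positive log-concave density has this property. This gives the following extension, which is not used in the proof of Theorem 1.

*Theorem 2:* Let the noise density $p$ be even, positive on the whole real line, and log-concave.

1) For every signal, every stationary point and every local minimizer of $J$ is a positive optimal threshold.

2) Every signal has at most one optimal threshold if and only if there is no half-line $[s,\infty)$ on which $\log p$ is affine.

The proof is given in Appendix B.

## IV. Examples

### A. Logistic and Generalized Gaussian Noise

Let $b>0$ be a scale parameter. The logistic density $p(u)\propto\cosh^{-2}(u/b)$ has a strictly concave logarithm. So does the generalized Gaussian density $p(u)\propto\exp(-|u/b|^\beta)$ with $\beta>1$. By Theorem 2, in these types of noise every signal has at most one optimal threshold, and the risk has no other local minimizer.

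### B. Laplacian Noise

Let $p(u)=\frac12e^{-|u|}$ and $N=1$. Take $x_0=z$, where $z\approx1.1997$ is the positive root of $z\tanh z=1$. By (9) in Appendix B, with $s=0$ and $\lambda=1$, we have $J'(t)=0$ for all $t\ge z$. All these thresholds are optimal by Theorem 2. Thus uniqueness can fail in Laplacian noise, although every local minimum is still global.

## V. Conclusion

We proved Zhang's uniqueness theorem for Gaussian noise by dividing the first derivative of the MSE by the noise density. The quotient is increasing because its integrand is. For even, everywhere positive, log-concave noise densities, the same argument shows that local minima are global and that an exactly exponential tail is the only obstruction to uniqueness. Asymmetric, compactly supported, and non-log-concave densities are not treated here.

## Appendix A: Proof of Theorem 1

*Proof:* If $\sigma=0$, then $J(t)=\frac12\sum_i\min(|x_i|,t)^2$. Since $\boldsymbol{x}\ne\boldsymbol{0}$, this vanishes only at $t=0$.

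Let $\sigma>0$. By (2), outside the null event $|y_i|=t$,

$$\frac{\partial}{\partial t}\frac{\varepsilon_i^2}{2}=-(n_i-t)\,\mathbf 1\{n_i-t>-x_i\}-(-n_i-t)\,\mathbf 1\{-n_i-t>x_i\}. \tag{5}$$

The function $\varepsilon_i^2/2$ is continuous and piecewise smooth in $t$, with slope at most $|n_i|+t$ in absolute value, so we may differentiate under the expectation. Both $n_i-t$ and $-n_i-t$ have density $u\mapsto p(u+t)$. Hence

$$J'(t)=-\sum_a\int_a^\infty u\,p(u+t)\,du \tag{6}$$

where $a$ runs over the $2N$ numbers $\pm x_i$, counted with multiplicity. Dividing by the Gaussian density $p(t)$ gives

$$H(t)=\frac{J'(t)}{p(t)}=\sum_a\int_a^\infty\left(-u\,e^{-tu/\sigma^2}\right)e^{-u^2/(2\sigma^2)}\,du. \tag{7}$$

For every $u\ne0$, positive or negative, the factor in parentheses is strictly increasing in $t$. Therefore $H$ is strictly increasing.

Since $H(0)=-\sigma^2\sum_a e^{-a^2/(2\sigma^2)}<0$, any local minimizer of $J$ is positive, and hence stationary. If $t^*$ is a stationary point, then $J'=pH$ is negative before $t^*$ and positive after it. Thus $t^*$ is the unique global minimizer. ∎

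## Appendix B: Proof of Theorem 2

*Proof:* A positive log-concave density is continuous and decays at least exponentially, so its moments are finite. The derivation of (6) used only an even density with a finite second moment, so (6) remains valid. By evenness,

$$J'(0)=-2\sum_i\int_{|x_i|}^\infty u\,p(u)\,du<0.$$

Fix $0\le s<t$ and put $d(u)=\log p(u+t)-\log p(u+s)$. Since $\log p$ is concave, $d$ is nonincreasing. From (4) and (6),

$$H(t)-H(s)=\sum_a\int_a^\infty u\left[1-e^{d(u)-d(0)}\right]\frac{p(u+s)}{p(s)}\,du. \tag{8}$$

The integrand is nonnegative for both signs of $u$, so $H$ is nondecreasing. Hence $J'\le0$ before any stationary point and $J'\ge0$ after it, and every stationary point is optimal. Since $J'(0)<0$, zero is not stationary, and every local minimizer is positive and stationary. This proves part 1).

For part 2), suppose that $s<t$ are both optimal for some signal. Then $H(s)=H(t)=0$, so the continuous nonnegative integrand in (8) vanishes for all large $u$. Thus $d(u)=d(0)$ for all large $u$, and by monotonicity for all $u\ge0$. The right derivative of $\log p$ therefore has period $t-s$ on $[s,\infty)$. Being also nonincreasing, it is constant there. Hence $\log p$ is affine on $[s,\infty)$.

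Conversely, suppose that $\log p$ is affine with slope $-\lambda$ on $[s,\infty)$. We may take $s\ge0$, and $\lambda>0$ because $p$ is integrable. Let $z>0$ satisfy $z\tanh z=1$, and take $N=1$ and $x_0=z/\lambda$. For $t\ge s+x_0$ and $u\ge-x_0$, we have $p(u+t)/p(t)=e^{-\lambda u}$. Then (6) gives

$$H(t)=-\sum_{a=\pm x_0}\frac{(1+\lambda a)e^{-\lambda a}}{\lambda^2}=\frac{2(z\sinh z-\cosh z)}{\lambda^2}=0. \tag{9}$$

By part 1), every $t\ge s+x_0$ is optimal for this signal. ∎
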